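\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hf}{\mathsf{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Forgetting under Recurring Task Orders:\\
Bounded Gaps, Geometric Phases, and the Last-Iterate Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

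\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors in the exponent, how fast a continual linear learner stops forgetting when its tasks keep recurring in an \emph{arbitrary} order. For a fixed cycle and for independent sampling, forgetting after $k$ passes is known to decay like $1/k$ in every dimension. We show that this rate fails once the order may change between passes. With $n$ tasks, each seen once per pass, the worst case lies between $\frac1{64}k^{-400/n}$ and $5k^{-1/(8n)}$. The upper bound covers all closed convex tasks and, with $n$ replaced by the gap, all orders with bounded gaps. The lower bound uses linear regression in dimension $O(\log k)$ and three permutations. We then treat reshuffled gradient descent on $L$-smooth convex losses with a common minimizer and step size $\eta\le 1/L$. With $\varepsilon=\eta Ln$, its worst-case last-iterate exponent $\gamma$ satisfies $1/\gamma=1+\Theta(\min\{\varepsilon,\varepsilon^2\})$ whenever $n\ge C\max\{1,\varepsilon^{-4}\}$.
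\end{abstract}

\section*{Executive Summary}
Training a linear model to convergence on a new task projects the weights onto that task's solution set. Evron et al.~\cite{evron22} asked how much such a learner can forget, uniformly over the tasks, and showed that the answer depends on the order. Unrestricted orders admit no rate, while fixed cycles and independent sampling admit the rate $1/k$~\cite{swartworth,schliserman}. These results leave open the standard condition of the projection literature, namely that every task returns within $M$ steps. For this class we know of no earlier dimension-free last-iterate rate, and of no earlier example slower than $1/k$.

We show that the worst case is $k^{-\Theta(1/M)}$ (Theorems~\ref{thm:proj-upper} and~\ref{thm:proj-lower}). In particular, forgetting can still exceed an absolute constant after exponentially many complete passes over the tasks (Corollary~\ref{cor:passes}). The upper bound rests on a self-improving inequality for the losses of successive passes (Lemma~\ref{lem:rh}). The lower bound uses loops of nearby projections that rotate the error while barely shrinking it. Theorems~\ref{thm:gd-upper} and~\ref{thm:law} give the dependence on the step size. They imply that no absolute bound on $\eta Ln$ secures the rate $1/k$ for all reshufflings.

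\section{Preliminaries and Notation}\label{sec:prelim}
\textbf{Losses and iteration.} Let $n\ge2$. The losses $f_1,\dots,f_n$ are nonnegative convex functions on a real Hilbert space, with $1$-Lipschitz gradients and a common zero $x_*$. Given an order $(i_t)$ and $\eta\in(0,1]$, set
\[
x_t=x_{t-1}-\eta\nabla f_{i_t}(x_{t-1}),\qquad \norm{x_0-x_*}\le1,\qquad F=\frac1n\sum_i f_i .
\]
Other smoothness constants and initial distances follow by scaling.

\textbf{Orders.} An order has \emph{passes of length $M$} if it splits into consecutive blocks of $M$ steps, each containing every task. The case $M=n$ is a \emph{reshuffling}: each pass is an arbitrary permutation. If every window of $M$ steps contains every task, then any time $t$ is the end of $\lfloor t/M\rfloor$ passes. The steps discarded at the start do not increase the distance to $x_*$.

\textbf{Continual learning.} Let $C_1,\dots,C_n$ be closed convex sets containing $x_*$. For $f_i=\frac12\dist(\cdot,C_i)^2$ and $\eta=1$, the iteration is $x_t=P_{C_{i_t}}x_{t-1}$. Affine sets $C_i=\{x:X_ix=y_i\}$ model continual regression~\cite{evron22}, and polyhedra model separable classification~\cite{evron23}. We measure forgetting by
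\[
\Phi(x)=\frac1n\sum_i\dist(x,C_i)^2 .
\]
This bounds $\frac1n\sum_i\norm{X_ix-y_i}^2$ when all $\norm{X_i}\le1$, with equality when the rows of each $X_i$ are orthonormal.

\textbf{The exponent.} Let $R_k(n,\eta)$ be the supremum of $F(x_{nk})$ over all instances and reshufflings. Define
\[
\gamma(n,\eta)=\sup\{\gamma\ge0:\ R_k(n,\eta)=O(k^{-\gamma})\text{ as }k\to\infty\}.
\]

\begin{table}[h]
\centering
\caption{Notation for the upper bounds.}
\begin{tabular}{@{}ll@{}}
\toprule
$n,\ M,\ k$ & Number of tasks, length of a pass, number of passes.\\
$\varepsilon=\eta n$ & Total step size of one reshuffled pass.\\
$g_t,\ \varphi_t$ & The gradient $\nabla f_{i_t}(x_{t-1})$ and the loss $f_{i_t}(x_{t-1})$.\\
$E_b$ & The sum of $\varphi_t$ over pass $b$.\\
$\Delta_t(z)$ & $\big(\norm{x_{t-1}-z}^2-\norm{x_t-z}^2\big)/(2\eta)$.\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Two standard facts.} A convex function with $1$-Lipschitz gradient satisfies~\cite[Thm.~2.1.5]{nesterov}
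\begin{equation}\label{eq:smooth}
f(x')\ge f(x)+\ip{\nabla f(x)}{x'-x}+\tfrac12\norm{\nabla f(x')-\nabla f(x)}^2 .
\end{equation}
Taking $x=x_*$ gives $\norm{g_t}^2\le2\varphi_t$. Next, let $x_t=U_tx_{t-1}$ with nonexpansive maps $U_t$. By the triangle inequality and induction, any sequence $(\tilde x_t)$ satisfies
\begin{equation}\label{eq:perturb}
\norm{x_N-\tilde x_N}\le\norm{x_0-\tilde x_0}+\sum_{t=1}^N\norm{U_t\tilde x_{t-1}-\tilde x_t}.
\end{equation}
This is the usual perturbation envelope with all Lipschitz factors equal to one (see, e.g.,~\cite{alpay}).

\section{Related Work and Positioning}
\textbf{Forgetting.} For a fixed cycle of regression tasks, Swartworth et al.~\cite{swartworth} proved the dimension-free bound $O(n^2/k)$; see also Reich and Zalas~\cite{reich}. For independent tasks, the rates of~\cite{evron26,attia} were improved by Schliserman and Koren~\cite{schliserman} to $O(1/t)$ after $t$ affine projections. These arguments use either the powers of a single operator or independence.

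\textbf{Products of projections.} With bounded gaps, Sakai~\cite{sakai} proved norm convergence for subspaces, and linear rates hold under regularity assumptions on the sets~\cite{bauschke}. With unbounded gaps, finitely many projections can drag a vector along an orthonormal sequence; see Kopeck\'a and Paszkiewicz~\cite{kopecka} and the work cited there. Our lower bound borrows the idea of dragging, but must visit every task in every pass. The rotation that makes this possible is Pancharatnam's geometric phase~\cite{pancharatnam}.

\textbf{Shuffled gradient methods.} Liu and Zhou~\cite{liu} and Cai and Diakonikolas~\cite{cai} proved last-iterate bounds for shuffled and incremental methods with step sizes $O(1/(Ln))$. The case $\varepsilon<1$ of Theorem~\ref{thm:gd-upper} is close to their analyses. Our contributions there are the range $\varepsilon\ge1$ and the lower bounds in both ranges. Using an earlier iterate as the comparison point is a standard device~\cite{shamir,zamani}. Lemma~\ref{lem:rh} is a one-sided discrete relative of Gehring's lemma~\cite{gehring}. The flows in \S\ref{sec:gd} are governed by time-dependent forms, for which loss of regularity is known in another setting~\cite{fackler}.

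\section{Self-Improvement and Block Envelopes}
\begin{lemma}[One-sided reverse H\"older envelope]\label{lem:rh}
Let $u_0,\dots,u_{k-1}\ge0$ and $S_j=\sum_{i<j}u_i$. Let $\kappa_1,\kappa_2\ge0$ satisfy $\kappa_1+2\kappa_2\ge1$, and put $\gamma=1/(\kappa_1+2\kappa_2)$. If
\begin{equation}\label{eq:rh}
S_j\le\kappa_1\,j\,u_j+\kappa_2\sqrt{u_j}\sum_{i<j}\sqrt{u_i}\qquad(1\le j<k),
\end{equation}
then $u_0\le\frac32k^{-\gamma}S_k$.
\end{lemma}

\begin{proof}
We may assume $u_0=1$. Put $V_0=0$, $V_j=(1+\gamma(j-1))^\gamma$ for $j\ge1$, and $v_i=V_{i+1}-V_i$. The $v_i$ are positive and nonincreasing, $v_0=1$, and concavity gives
\[
v_i\le\gamma^2(1+\gamma(i-1))^{\gamma-1}\qquad(i\ge1).
\]
We claim that $S_j\ge V_j$ for all $j\le k$. Otherwise let $j+1$ be the first index where this fails, so that $1\le j<k$. Then
\[
\sum_{i=r}^ju_i=S_{j+1}-S_r<V_{j+1}-V_r=\sum_{i=r}^jv_i\qquad(0\le r\le j).
\]
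Summation by parts against the nondecreasing weights $v_i^{-1/2}$ gives $\sum_{i\le j}u_i/\sqrt{v_i}\le\sum_{i\le j}\sqrt{v_i}$. Put $p=1+\gamma(j-1)$. By Cauchy--Schwarz,
\[
\sum_{i\le j}\sqrt{u_i}\le\sum_{i\le j}\sqrt{v_i}\le1+\gamma+\int_1^px^{(\gamma-1)/2}\,dx\le2p^{(1+\gamma)/2}.
\]
Also $u_j<v_j\le\gamma^2p^{\gamma-1}$ and $\gamma j\le p$. Hence \eqref{eq:rh} yields $S_j<(\kappa_1+2\kappa_2)\gamma p^\gamma=V_j$, contradicting the choice of $j$. Therefore $S_k\ge(\gamma k)^\gamma\ge e^{-1/e}k^\gamma\ge\frac23k^\gamma$.
\end{proof}

\section{Last-Iterate Convergence with Variable Orders}
\begin{lemma}[Two visits to one task]\label{lem:two}
The distance $\norm{x_t-x_*}$ is nonincreasing, and $\sum_t\varphi_t\le1/(2\eta)$. If $i_s=i_t$, then for every $z$,
\begin{align}
\Delta_t(z)&\ge\varphi_t-\varphi_s+\tfrac12\norm{g_t-g_s}^2-\tfrac\eta2\norm{g_t}^2+\ip{g_t}{x_{s-1}-z}\label{eq:a}\\
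&\ge\varphi_t-\big(\varphi_s-\tfrac12\norm{g_s}^2\big)+\ip{g_t}{x_{s-1}-g_s-z}.\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
Expanding the square gives $\Delta_t(z)=\ip{g_t}{x_{t-1}-z}-\frac\eta2\norm{g_t}^2$. Apply \eqref{eq:smooth} with $x=x_{t-1}$. The choice $x'=x_*$ gives $\Delta_t(x_*)\ge\varphi_t$, which telescopes. The choice $x'=x_{s-1}$ gives \eqref{eq:a}. For \eqref{eq:b}, expand $\norm{g_t-g_s}^2$ and use $\eta\le1$.
\end{proof}

\begin{theorem}[Projections; bounded-gap rate]\label{thm:proj-upper}
For closed convex tasks, any order with passes of length $M$, and all $k\ge1$,
\[
\max_i\dist(x_{kM},C_i)^2\le5\,k^{-1/(8M)} .
\]
\end{theorem}

\begin{proof}
Call the left side $\delta$, and note that $\delta\le1$. Here $\varphi_s=\frac12\norm{g_s}^2$ and $x_{s-1}-g_s=x_s$. Fix a pass $b<k$ and let $z=x_{bM}$. For each $t>bM$, choose $s$ in pass $b$ with $i_s=i_t$. Cauchy--Schwarz gives $\norm{x_s-z}\le\sqrt{2ME_b}$, so \eqref{eq:b} implies
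\[
\Delta_t(z)\ge\varphi_t-\norm{g_t}\sqrt{2ME_b}.
\]
The sum of $\norm{g_t}$ over a pass $b'$ is at most $\sqrt{2ME_{b'}}$. Thus, for $bM<t'\le kM$,
\[
\tfrac12\norm{x_{t'}-z}^2+\sum_{bM<t\le t'}\varphi_t\le W:=2M\sqrt{E_b}\sum_{b<b'\le k}\sqrt{E_{b'}} .
\]
Use this once at the time $kM$, and once at a time $t'$ in pass $k$ that visits the set farthest from $x_{kM}$. Since $\delta\le2\norm{x_{kM}-z}^2+2\norm{x_{t'}-z}^2$, adding the two inequalities gives
\[
\frac\delta4+\sum_{b<b'\le k}E_{b'}\le2W .
\]
So $u_0=E_k+\delta/4$ and $u_j=E_{k-j}$ for $j\ge1$ satisfy \eqref{eq:rh} with $\kappa_1=0$ and $\kappa_2=4M$. Their sum is at most $\frac12+\frac14$. Lemma~\ref{lem:rh} now gives $\delta\le\frac92k^{-1/(8M)}$.
\end{proof}

\begin{theorem}[Gradient steps; arbitrary reshuffling]\label{thm:gd-upper}
For every reshuffling, every $\eta\in(0,1]$ and all $k\ge1$,
\[
F(x_{nk})\le\frac{3(1+\varepsilon)^2}{2\varepsilon}\,k^{-\gamma},
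\qquad
\frac1\gamma=\begin{cases}1+2\varepsilon^2,&\varepsilon<1,\\ 5+4\varepsilon,&\varepsilon\ge1.\end{cases}
\]
\end{theorem}

\begin{proof}
Fix a pass $b\le k$ and let $z=x_{nb}$. Throughout, $s$ ranges over pass $b$. Put
\[
d_s=x_{s-1}-g_s-z=-(1-\eta)g_s+\eta\sum_{s<u\le nb}g_u .
\]
The coefficient matrix has absolute row and column sums at most $1+\varepsilon$. Hence $\sum_s\norm{d_s}^2\le(1+\varepsilon)^2\sum_s\norm{g_s}^2$. In the same way, $\sum_s\norm{x_{s-1}-z}^2\le2\varepsilon^2E_b$.

Smoothness gives $f_{i_s}(z)\le\varphi_s-\frac12\norm{g_s}^2+\frac12\norm{d_s}^2$. Summing with $b=k$, and using $\norm{g_s}^2\le2\varphi_s$, we get
\begin{equation}\label{eq:final}
nF(x_{nk})\le(1+\varepsilon)^2E_k .
\end{equation}
Now let $b<k$. Match the steps of each later pass bijectively to those of pass $b$, task by task. Note that $\sum_{nb<t\le nk}\Delta_t(z)\le0$.

\emph{Case $\varepsilon\ge1$.} Summing \eqref{eq:b} and applying Cauchy--Schwarz in each pass,
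\[
0\ge\sum_{b<b'\le k}\Big(E_{b'}-E_b-2(1+\varepsilon)\sqrt{E_bE_{b'}}\Big).
\]
Lemma~\ref{lem:rh} applies to $u_j=E_{k-j}$ with $\kappa_1=1$ and $\kappa_2=2(1+\varepsilon)$. It gives $E_k\le3k^{-\gamma}/(4\eta)$.

\emph{Case $\varepsilon<1$.} Let $E'_b$ be the sum of $\varphi_t-\frac\eta2\norm{g_t}^2$ over pass $b$. Since $\eta<\frac12$, we have $E_b/2\le E_b'\le E_b$. In \eqref{eq:a}, use
\[
\tfrac12\norm{g_t-g_s}^2+\ip{g_t}{x_{s-1}-z}\ge\ip{g_s}{x_{s-1}-z}-\tfrac12\norm{x_{s-1}-z}^2 .
\]
Pass $b$ ends at $z$, so $\sum_s\Delta_s(z)\ge0$. This says that $\sum_s\ip{g_s}{x_{s-1}-z}\ge\frac\eta2\sum_s\norm{g_s}^2$. Therefore
\[
0\ge\sum_{b<b'\le k}\big(E'_{b'}-E'_b-\varepsilon^2E_b\big)\ge\sum_{b<b'\le k}\big(E'_{b'}-(1+2\varepsilon^2)E'_b\big).
\]
Lemma~\ref{lem:rh} with $\kappa_1=1+2\varepsilon^2$ and $\kappa_2=0$ gives $E_k\le2E_k'\le3k^{-\gamma}/(2\eta)$.

In both cases \eqref{eq:final} finishes the proof.
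\end{proof}

\paragraph*{Where it holds / where not}
Both theorems hold in every dimension, for adaptively chosen orders, and without any condition on angles or curvature. They do require a common solution.

\section{Evidence Map (results, assumptions, proof devices)}
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Result} & \textbf{Setting} & \textbf{Exponent} & \textbf{Device}\\
\midrule
Theorem~\ref{thm:proj-upper} & convex sets, pass length $M$ & $\ge1/(8M)$ & Lemma~\ref{lem:rh}\\
Theorem~\ref{thm:proj-lower} & subspaces, reshuffling & $\le400/n$ & loops of complex lines\\
Theorem~\ref{thm:gd-upper} & smooth convex, reshuffling & $\ge1/(1+8\min\{\varepsilon,\varepsilon^2\})$ & Lemma~\ref{lem:rh}\\
Proposition~\ref{prop:large} & least squares, $\varepsilon\ge5000$ & $\le5000/\varepsilon$ & averaged rotations\\
Proposition~\ref{prop:small} & least squares, $n$ large & $\le1-c\min\{1,\varepsilon\}^2$ & many weak transfers\\
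\bottomrule
\end{tabular}
\end{center}

\section{Persistent Forgetting via Geometric Phases}\label{sec:phase}
The error starts in a direction that all tasks barely see. We rotate it through a sequence of directions, each more visible than the last. Every rotation roughly doubles the visibility and costs only a fraction $O(1/n)$ of the error.

\begin{theorem}[Lower bound for reshuffled regression]\label{thm:proj-lower}
For all $n\ge2$ and $k\ge1$ there are $n$ linear subspaces of $\R^d$ with $d\le3\log_2k+4$, a unit vector $x_0$, and a reshuffling such that
\[
\Phi(x_{nk})\ge\frac1{64}\,k^{-400/n}.
\]
The reshuffling uses at most three permutations and changes permutation at most $\log_2k+1$ times.
\end{theorem}

\begin{proof}
Suppose first that $n\le400$. Take two lines at an angle $\theta$ with $\sin^2\theta=1/(4k)$. Each pass visits $\lceil n/2\rceil$ copies of the first line and then $\lfloor n/2\rfloor$ copies of the second. Starting on the second line, we get $\Phi(x_{nk})\ge\frac12\cos^{4k}\theta\,\sin^2\theta\ge1/(16k)$, which suffices.

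Now let $n>400$ and $m=\lfloor n/4\rfloor$, so that $m\ge100$ and $m\ge0.24\,n$. Choose $r\ge0$ with $2^{r+1}-1\le k<2^{r+2}-1$. Put $N_l=2^{r-l}$ for $0\le l\le r$.

\emph{Step 1: loops.} For $s\in[0,\frac12]$, consider the unit vectors
\[
\omega_j=\big(\sqrt{1-s},\ \sqrt s\,e^{-2\pi\mathrm{i}j/m}\big)\in\CC^2,\qquad j\in\mathbb Z_m .
\]
The projection of $\omega_j$ onto $\CC\omega_{j+1}$ is $\zeta\omega_{j+1}$, and its projection onto $\CC\omega_{j-1}$ is $\bar\zeta\omega_{j-1}$. Here
\[
\zeta=1-s+se^{2\pi\mathrm{i}/m},\qquad|\zeta|^2=1-4s(1-s)\sin^2(\pi/m)\ge\tfrac12 .
\]
As $s$ runs from $0$ to $\frac12$, the argument of $\zeta$ runs from $0$ to $\pi/m$. Choose $s_l$ so that $\arg\zeta_l=\pi/(4mN_l)$, and write $\omega_{l,j}$ for the corresponding vectors. Taking imaginary parts gives $s_l\sin(2\pi/m)=|\zeta_l|\sin(\arg\zeta_l)$. Since $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$,
\begin{equation}\label{eq:s}
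\frac1{18N_l}\le s_l\le\frac\pi{16N_l},
\qquad
\rho_l:=|\zeta_l|^{2m}\ge1-\frac{4\pi^2s_l}m\ge1-\frac8{mN_l}.
\end{equation}

\emph{Step 2: tasks.} The space is the orthogonal sum of $Y=\spn(e_0,\dots,e_{r+1})$ and auxiliary planes $Z_0,\dots,Z_r$. It has dimension $3r+4$. Identify $W_l=\spn(e_l,e_{l+1})\oplus Z_l$ isometrically with $\CC^2$, so that $e_l=\omega_{l,0}$ and $e_{l+1}=\mathrm{i}\,\omega_{l,0}$. The spaces $W_l$ with $l$ of a given parity are mutually orthogonal. For $\iota\in\{0,1\}$ and $j\in\mathbb Z_m$, let
\[
C_{\iota,j}=\{x:\ P_{W_l}x\in\CC\omega_{l,j}\ \text{ for all }l\equiv\iota\bmod2\}.
\]
The tasks are two copies of each $C_{\iota,j}$, together with $n-4m$ further copies of $C_{0,0}$. Note that $C_{0,0}\supseteq Y$.

\emph{Step 3: passes.} A forward lap of parity $\iota$ visits $j=1,\dots,m-1,0$. A backward lap visits $j=m-1,\dots,1,0$. Both map $Y$ into $Y$. On each plane $\spn(e_l,e_{l+1})$ with $l\equiv\iota$, they multiply by $\zeta_l^m$ and $\bar\zeta_l^m$ respectively. They fix all remaining coordinates.

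Call a parity \emph{active} if it makes two forward laps, and \emph{idle} if it makes one lap of each kind. An active parity rotates its $l$th plane by $\pi/(2N_l)$ and scales it by $\rho_l$. An idle parity only scales it by $\rho_l$. A pass consists of the two even laps, the two odd laps and the extra copies, so it visits each task exactly once.

\emph{Step 4: the order.} Start at $x_0=e_0$. Make $k-(2^{r+1}-1)<2N_0$ passes with both parities idle. By \eqref{eq:s}, they multiply $e_0$ by at least $1-16/m$. Then run stages $l=0,\dots,r$. Stage $l$ has $N_l$ passes, with the parity of $l$ active and the other parity idle. This makes $k$ passes in total.

A pass of stage $l$ leaves invariant the plane $\spn(e_l,e_{l+1})$, its orthogonal complement in $Y$, and $\spn(e_0,\dots,e_{l+1})$. By induction, the $e_{l+1}$-coordinate is zero when stage $l$ begins. On that plane, the pass is the rotation by $\pi/(2N_l)$ composed with $\rho_l\operatorname{diag}(\rho_{l-1},\rho_{l+1})$, where $\rho_{-1}=\rho_{r+1}=1$. By \eqref{eq:s}, it is within $24/(mN_l)$ of the rotation in operator norm.

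By \eqref{eq:perturb}, the whole stage is therefore within $24/m$ of the quarter turn taking $e_l$ to $e_{l+1}$. So the $e_{l+1}$-coordinate after the stage is at least $1-24/m$ times the $e_l$-coordinate before it. Let $y$ be the final $e_{r+1}$-coordinate. Using $2^r\le k$ and $1-x\ge4^{-x}$ on $[0,\frac12]$,
\[
y^2\ge(1-24/m)^{2r+4}\ge0.76^4\cdot2^{-96r/m}\ge\tfrac13k^{-400/n}.
\]

\emph{Step 5: the loss.} For $\iota\equiv r$, the component in $W_r$ alone gives
\[
\dist(x_{nk},C_{\iota,j})^2\ge4s_r(1-s_r)\sin^2(\pi j/m)\,y^2 .
\]
The average over $j$ is $2s_r(1-s_r)y^2\ge y^2/10$, by \eqref{eq:s} with $N_r=1$. These tasks form a fraction $2m/n\ge0.48$ of all tasks. Hence $\Phi(x_{nk})\ge0.016\,k^{-400/n}$.
\end{proof}

\begin{corollary}[Number of passes]\label{cor:passes}
Let $0<\delta\le1/128$. The least $K$ such that $\Phi(x_{nk})\le\delta$ for all $k\ge K$, all instances and all reshufflings is $(1/\delta)^{\Theta(n)}$.
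\end{corollary}

\begin{proof}
Theorems~\ref{thm:proj-upper} and~\ref{thm:proj-lower} give $(64\delta)^{-n/400}\le K\le\lceil(5/\delta)^{8n}\rceil$.
\end{proof}

\begin{corollary}[One instance and one order]\label{cor:single}
Let $n>400$ and $\gamma>400/n$. There are $n$ closed subspaces of $\ell_2$, a starting point, and one infinite reshuffling with $\limsup_kk^\gamma\Phi(x_{nk})=\infty$.
\end{corollary}

\begin{proof}
Take the orthogonal sum of the instances above for horizons $k_1,k_2,\dots$. Start the $j$th summand at $2^{-j}e_0$, concatenate the orders, and put $K_j=k_1+\dots+k_j$. By \eqref{eq:s}, in summand $j$ the vector $e_0$ lies within $2/\sqrt{k_j}$ of every task. By \eqref{eq:perturb}, the first $K_{j-1}$ passes move it by at most $2nK_{j-1}/\sqrt{k_j}$. Since $\sqrt\Phi$ is $1$-Lipschitz,
\[
\sqrt{\Phi(x_{nK_j})}\ge2^{-j}\Big(\tfrac18k_j^{-200/n}-2nK_{j-1}k_j^{-1/2}\Big).
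\]
Because $200/n<\min\{1,\gamma\}/2$, we can choose $k_j$ so large that the right side exceeds $jk_j^{-\gamma/2}\ge jK_j^{-\gamma/2}$.
\end{proof}

\paragraph*{Where it holds / where not}
The order is fixed in advance and is perfectly balanced. The dimension grows logarithmically with the horizon, so the theorem gives no asymptotic rate in a fixed dimension. With our constants it separates from $1/k$ only for $n>400$.

\section{Gradient Steps as Slow Flows}\label{sec:gd}
\subsection{From passes to flows}
Gradient steps do not remove the auxiliary coordinates exactly, so we average over them. We use $p\in[n/2,n]$ least-squares losses and let the other $n-p$ losses vanish identically. Fix $a\in(0,\eta/2]$ and put $\alpha=ap$. For matrices with $\norm{B_j}\le1$ and a diagonal matrix $0\preceq\Theta\preceq I$, let
\[
f_j(y,h)=\frac a{2\eta}\norm{h+B_j\Theta y}^2\qquad(1\le j\le p).
\]
These losses have $1$-Lipschitz gradients and vanish at the origin. With the residual $\xi=h+B_j\Theta y$, a gradient step is the nonexpansive map
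\[
(y,h)\mapsto(y-a\Theta B_j^\top\xi,\ h-a\xi).
\]

For a $p$-periodic sequence $\psi$, define
\[
(\Hf\psi)_t=\psi_t-a\sum_{u\ge0}(1-a)^u\psi_{t-1-u}.
\]
The operator $\Hf$ is circulant and has norm at most $2$. When $z^p=1$, it multiplies the sequence $(z^t)$ by
\begin{equation}\label{eq:mult}
\hat\Hf(z)=\frac{z-1}{z-1+a}=\frac{(1-a/2)|z-1|^2+\mathrm{i}\,a\im z}{|z-1+a|^2}.
\end{equation}
For a permutation $\sigma$, extended periodically, define the matrix $G_\sigma$ by
\[
G_\sigma v=a\sum_{t=1}^pB_{\sigma(t)}^\top(\Hf\psi)_t,\qquad\psi_t=B_{\sigma(t)}v .
\]

\begin{definition}[Cascade]\label{def:cascade}
Fix $p$ and $a$. A \emph{cascade of gain $\nu$} consists of integers $q\ge2$ and $\beta\ge1$, reals $\tau,c>0$, and the following data for infinitely many $r$.
\begin{enumerate}
\item[(i)] Matrices $B_1,\dots,B_p$ with domain $\spn(e_0,\dots,e_r)$ such that $\norm{B_j}\le1$, $\sum_jB_j=0$ and $\frac1p\sum_jB_j^\top B_j\succeq cI$. Every $B_i^\top B_j$ vanishes at distance more than $\beta$ from the diagonal.
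\item[(ii)] Permutations $\sigma_1,\dots,\sigma_r$ with the following property. Let $\Lambda=\operatorname{diag}(1,q,\dots,q^r)$. Start at $v=e_0$, and in stage $l=1,\dots,r$ follow $\dot v=-\Lambda G_{\sigma_l}v$ for time $\tau q^{-l}$. Then $v$ stays in $\spn(e_\mu:\mu\le l+\beta)$ during stage $l$, and ends with $\norm v^2\ge q^{\nu r}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Transfer]\label{lem:transfer}
If a cascade of gain $\nu$ exists, then $\gamma(n,\eta)\le1-\nu$.
\end{lemma}

\begin{proof}
Constants in this proof are independent of $r$. Let $K=r^4q^r$ and $\Theta^2=(\tau/K)\Lambda$. Then $\norm\Theta=\sqrt\tau/r^2\le1$ for large $r$. Start gradient descent at $(e_0,0)$, and let stage $l$ consist of $N_l=Kq^{-l}$ passes in the order $\sigma_l$.

We compare it with the solution of $\dot y=-\Theta G_{\sigma_l}\Theta y$, $y(0)=e_0$, with time measured in passes. Then $v=\Theta y$ is $\sqrt{\tau/K}$ times the trajectory in (ii), up to a change of time. Its maximal norm $V$ therefore satisfies $V^2\ge\tau q^{\nu r}/K$.

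\emph{Bounds within a stage.} Fix stage $l$. Write $\sigma=\sigma_l$ and $\theta^2=(\tau/K)q^{l+2\beta}$, so that $N_l\theta^2=O(1)$. Let $\psi_t=B_{\sigma(t)}v$. Each $(\Hf\psi)_t$ is a linear combination of the $B_jv$ whose coefficients have absolute sum at most $2$. By the support and bandwidth conditions,
\begin{equation}\label{eq:local}
\norm{\Theta^2B_i^\top(\Hf\psi)_t}\le2\theta^2\norm v,
\qquad
\norm{\dot v}=\norm{\Theta^2G_\sigma v}\le2\alpha\theta^2\norm v .
\end{equation}
In particular, $\norm v$ changes by at most a constant factor during a stage.

\emph{One pass.} Let $y,v$ be the values of the flow at the start of a pass, and $y^+,v^+$ the values at its end. Define
\[
\tilde y_t=y-a\Theta\sum_{u=1}^tB_{\sigma(u)}^\top(\Hf\psi)_u,
\qquad
\tilde h_t=-a\sum_{u\ge0}(1-a)^u\psi_{t-u}.
\]
Then $\tilde h_0=\tilde h_p=J_\sigma v$ for a matrix with $\norm{J_\sigma}\le1$. The pair $(\tilde y_t,\tilde h_t)$ obeys the gradient recursion with the residual replaced by $(\Hf\psi)_t=\tilde h_{t-1}+\psi_t$. The true residual at $(\tilde y_{t-1},\tilde h_{t-1})$ differs from this by $B_{\sigma(t)}\Theta(\tilde y_{t-1}-y)$, which is $O(\theta^2V)$ by \eqref{eq:local}.

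Again by \eqref{eq:local}, $v$ varies by $O(\theta^2V)$ during the pass. Hence $\tilde y_p=y-\Theta G_\sigma v$ is within $O(\theta^2V)$ of $y^+$, and $J_\sigma v$ is within $O(\theta^2V)$ of $J_\sigma v^+$. By \eqref{eq:perturb}, one pass maps $(y,J_\sigma v)$ to within $O(\theta^2V)$ of $(y^+,J_\sigma v^+)$.

\emph{All stages.} These defects sum to $O(V)$ over a stage. Replacing $J_\sigma v$ by $0$ at either end of the stage costs at most $V$. By \eqref{eq:perturb}, the true iterate $(\hat y,\hat h)$ is within $O(rV)$ of $(y,0)$ at the end of every stage. Thus $\norm{\Theta\hat y-v}=O(V/r)$ there.

Take the end of a stage in which $V$ is attained. It occurs after $k\in[K/q,K]$ passes, and $\norm v=\Omega(V)$ at that time. Condition (i) gives $\frac1p\sum_j\norm{h+B_jv'}^2\ge c\norm{v'}^2$ for all $h$ and $v'$. So, for large $r$,
\[
F(x_{nk})=\Omega(V^2)=\Omega(q^{\nu r}/K)=k^{\nu-1-o(1)} .\qedhere
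\]
\end{proof}

\subsection{Large steps: rotations}
\begin{proposition}\label{prop:large}
If $\varepsilon\ge5000$, then $\gamma(n,\eta)\le5000/\varepsilon$.
\end{proposition}

\begin{proof}
Let $m=\lfloor n/2\rfloor$, $p=2m$, $a=\eta/2$, $q=2$ and $\omega=e^{2\pi\mathrm{i}/m}$. Then $am\ge\varepsilon/6$. Index the tasks by pairs $(j,\pm)$ with $j\in\mathbb Z_m$. Define real-linear maps into $\CC^r$ by
\[
(B_{j,\pm}v)_l=\frac{v_{l-1}+\mathrm{i}v_l}{\sqrt2}\cdot
\begin{cases}\omega^j,&l\text{ even},\\ \omega^{\pm j},&l\text{ odd},\end{cases}
\qquad1\le l\le r .
\]
Condition (i) holds with $c=\frac12$ and $\beta=1$.

We use two permutations. Both visit $(t,+)$ at the times $t=1,\dots,m$. At the times $t=m+1,\dots,2m$, the first visits $(t,-)$ and the second visits $(-t,-)$. Under the first, the even $l$ see the \emph{active} multipliers $\chi_t=\omega^t$. The odd $l$ see the \emph{idle} multipliers $\chi_t=\omega^{|t|}$ for $|t|\le m$, extended periodically. Under the second, the roles are exchanged.

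The matrix $G_\sigma$ is the sum, over $l$, of multiplication by $\lambda/2$ on the plane $\spn(e_{l-1},e_l)\cong\CC$. Here $\lambda=a\sum_t\bar\chi_t(\Hf\chi)_t$, with $\chi$ the multipliers seen by $l$. By \eqref{eq:mult}, Parseval's identity and $|z-1+a|\ge a$,
\[
0\le\re\lambda\le\frac1a\sum_{t=1}^p|\chi_{t+1}-\chi_t|^2\le D:=\frac{8\pi^2}{am}.
\]
The idle sequence is even in $t$, so its $\lambda$ is real. For the active sequence, $|\omega-1|\le2\pi/m\le a$ gives
\[
\Gamma:=\im\lambda=\frac{2ma^2\sin(2\pi/m)}{|\omega-1+a|^2}\ge2 .
\]

In stage $l$, make the parity of $l$ active, and set $\tau=\sqrt2\,\pi/\Gamma$. The flow preserves $\spn(e_{l-1},e_l)$, its orthogonal complement, and $\spn(e_0,\dots,e_l)$. In particular, $v_l=0$ when the stage begins.

In the variable $w=\Lambda^{-1/2}v$, the flow on that plane is a rotation of angular speed $2^{l-3/2}\Gamma$, together with diagonal damping of rate at most $2^lD$. Over the time $\tau2^{-l}$, the rotation alone is a quarter turn. By Duhamel's formula, the damping changes the resulting map by at most
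\[
\tau D\le\frac{176}{am}\le\frac{1056}\varepsilon\le\frac12 .
\]
At the end, $|w_r|\ge(1-\tau D)^r\ge4^{-\tau Dr}$, so $\norm v^2\ge2^{(1-4\tau D)r}$. Lemma~\ref{lem:transfer} gives $\gamma(n,\eta)\le4\tau D\le5000/\varepsilon$.
\end{proof}

\subsection{Small steps: many weak transfers}
For small $\varepsilon$, damping dominates rotation, and one stage transfers only a fraction $O(\varepsilon)$ of the residual. We therefore let one slow source load about $\varepsilon^{-2}$ faster coordinates in turn. Together they form a source that is twice as strong.

\begin{proposition}\label{prop:small}
There are absolute constants $c,C>0$ with the following property. If $\varepsilon_1=\min\{1,\varepsilon\}$ and $n\ge C\varepsilon_1^{-4}$, then $\gamma(n,\eta)\le1-c\,\varepsilon_1^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: parameters.} Put $\delta=1/200$, $q=10^5$ and $\alpha=\delta\varepsilon_1/4$. Choose $m=2^J-1$ with $50\le\delta\alpha\sqrt m\le100$. Let
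\[
R=\Big\lfloor\frac n{4(m+1)}\Big\rfloor,\qquad p=4(m+1)R,\qquad a=\alpha/p .
\]
If $C$ is large, then $R\ge m/\delta$, $p\ge n/2$ and $a\le\eta/2$.

\emph{Step 2: tasks.} Take $R$ copies of each triple $(\epsilon_0,\epsilon_1,x)\in\{\pm1\}^2\times\mathbb F_2^J$. Let $\chi_1,\dots,\chi_m$ be the nontrivial characters of $\mathbb F_2^J$. As functions of a uniformly chosen task, $\epsilon_0,\epsilon_1,\chi_1,\dots,\chi_m$ are orthonormal and have mean zero.

Let $r$ be a multiple of $m$. Group $0$ is the coordinate $0$, and group $b\ge1$ consists of the coordinates $(b-1)m+1,\dots,bm$. Let $u_b$ be the unit vector that is positive and constant on group $b$ and zero elsewhere. Put $S_b=\ip{u_b}v$, and write $v^{(b)}$ for the restriction of $v$ to group $b$.

For $1\le b\le r/m$, set $w_{b,0}=\delta u_{b-1}$ and $w_{b,i}=e_{(b-1)m+i}$ for $1\le i\le m$. The matrix of a task is given by
\[
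(Bv)_b=\frac1{\sqrt{2(m+1)}}\Big(\epsilon_{b\bmod2}\ip{w_{b,0}}v+\sum_{i=1}^m\chi_i(x)\ip{w_{b,i}}v\Big).
\]
We have $\delta^2I\preceq\sum_{b,i}w_{b,i}w_{b,i}^\top\preceq(1+\delta^2)I$. So Cauchy--Schwarz and orthonormality give condition (i), with $\beta=2m$.

When dealing with the index $b$, write $\chi_0=\epsilon_{b\bmod2}$, and regard each $\chi_i$ as a sequence along the permutation $\sigma$. Then $G_\sigma=G/\tau$, where $\tau=2(m+1)/\alpha$ and
\[
G=\sum_b\sum_{i,i'=0}^m\Gamma^b_{ii'}\,w_{b,i}w_{b,i'}^\top,
\qquad
\Gamma^b_{ii'}=\frac1p\sum_{t=1}^p\chi_i(t)\,(\Hf\chi_{i'})(t).
\]
Each $\Gamma^b$ is a compression of $\Hf$. Hence $\norm{\Gamma^b}\le2$ and $\norm G\le3$. After rescaling time, stage $l$ follows $\dot v=-\Lambda Gv$ for time $q^{-l}$.

\emph{Step 3: the permutation of stage $l=(b-1)m+i$.} On the four quarters of the pass, let $(\epsilon_{b\bmod2},\chi_i)$ take the values $(+,-)$, $(+,+)$, $(-,+)$, $(-,-)$. Within a quarter, list the $m+1$ compatible triples so that the other sign $\epsilon_{(b+1)\bmod2}$ alternates, starting with $+1$. Repeat this list $R$ times. The coefficients then have four properties.

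(a) \emph{The entries $\Gamma^{b\pm1}_{0i'}$ and $\Gamma^{b\pm1}_{i'0}$ vanish for $i'\ge1$.} The alternating sequence is an eigenvector of both $\Hf$ and $\Hf^\top$, and it is orthogonal to $\chi_{i'}$.

(b) \emph{Every diagonal entry is within $\delta$ of $1$.} For a $p$th root of unity $z\ne1$, we have $|z-1|\ge4/p$. Hence $|\hat\Hf(z)-1|=a/|z-1+a|\le\alpha/3$.

(c) \emph{Every off-diagonal entry of $\Gamma^b$ with an index $i'\notin\{0,i\}$ has modulus at most $\alpha\delta/(2m)$.} The character $\chi_{i'}$ sums to zero on each list. So $\chi_{i'}(t)=\Psi_{t+1}-\Psi_t$ for a periodic sequence with $|\Psi_t|\le m+1$. By \eqref{eq:mult}, $(\Hf-I)\chi_{i'}=-a\Hf\Psi$. This has root mean square at most $2a(m+1)=\alpha/(2R)$. The same bound holds for $(\Hf^\top-I)\chi_{i'}$, because $\Hf$ is normal.

(d) \emph{$\Gamma^b_{i0}=-g$, where $g\in[2\alpha/25,\ \alpha/4]$ does not depend on the stage.} The sequence $\xi=\Hf\chi_0$ satisfies
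\[
\xi_{t+1}=(1-a)\xi_t+\chi_0(t+1)-\chi_0(t),\qquad\xi_{t+p/2}=-\xi_t .
\]
Put $\varrho=(1-a)^{p/4}$. Then $\xi_t=2(1-a)^{t-1}/(1+\varrho^2)$ for $1\le t\le p/2$. Summing against $\chi_i$ gives
\[
g=\frac{4(1-\varrho)^2}{\alpha(1+\varrho^2)},
\]
and $\alpha/5\le1-\varrho\le\alpha/4$ yields the stated range. In particular, $4\le\delta g\sqrt m\le25$.

\emph{Step 4: each group doubles the source.} We claim that, after stage $bm$, all later groups vanish and
\[
S_b\ge2^b,\qquad\norm{v^{(b)}}\le2S_b .
\]
This holds for $b=0$. Assume it for $b-1$. Let $s$ be the value of $S_{b-1}$ at that moment, and put $A=\delta gs$. By (a), during the next $m$ stages the groups $b-1$ and $b$ evolve independently of all others, and later groups stay zero.

Consider the maximal initial part of these stages on which
\begin{equation}\label{eq:boot}
\norm{v^{(b)}}_\infty\le2A
\quad\text{and}\quad
v^{(b-1)}\text{ is within }\delta s\text{ of its initial value}.
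\end{equation}
There the two groups have joint norm at most $3s+2A\sqrt m\le53s$. The entries of $\Lambda$ on group $b-1$ are at most $q^{(b-1)m}$, and the $m$ stages last at most $q^{-(b-1)m}/(q-1)$. So $v^{(b-1)}$ moves by at most $159s/(q-1)<\delta s$.

For a coordinate $\mu=(b-1)m+i'$ of group $b$, we have in stage $l$
\[
(Gv)_\mu=\sum_{i''=1}^m\Gamma^b_{i'i''}v^{(b)}_{i''}+\delta\,\Gamma^b_{i'0}S_{b-1}+\delta^2\,\Gamma^{b+1}_{00}\frac{S_b}{\sqrt m},
\]
where the last term is absent for the last group. By (b) and (c), the first term is within $4\delta A$ of $v_\mu$. By (c) and (d), the second is within $2\delta A$ of $-A\mathbf 1_{\{l=\mu\}}$. The third has modulus at most $\delta A$. Thus
\[
\dot v_\mu=-q^\mu\big(v_\mu-A\mathbf 1_{\{l=\mu\}}+\mathrm{err}\big),\qquad|\mathrm{err}|\le7\delta A .
\]
Without the error term, $v_\mu$ is zero before stage $\mu$ and rises to $(1-e^{-1})A$ during that stage. Afterwards it is multiplied by a factor of at least $e^{-1/(q-1)}$. By variation of constants, the error term changes $v_\mu$ by at most $7\delta A=0.035A$.

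Both inequalities in \eqref{eq:boot} are therefore strict, so they persist through all $m$ stages. At the end, every coordinate of group $b$ lies in $[A/2,A]$. Hence $S_b\ge A\sqrt m/2\ge2s$ and $\norm{v^{(b)}}\le A\sqrt m\le2S_b$. This proves the claim.

The final vector satisfies $\norm v^2\ge4^{r/m}$. So we have a cascade of gain $\log4/(m\log q)\ge c\,\varepsilon_1^2$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{The step-size law}
\begin{theorem}[Last-iterate exponent under reshuffling]\label{thm:law}
There are absolute constants $c,C>0$ such that, for all $\eta\in(0,1]$ and $n\ge C\max\{1,\varepsilon^{-4}\}$,
\[
1+c\min\{\varepsilon,\varepsilon^2\}\ \le\ \frac1{\gamma(n,\eta)}\ \le\ 1+8\min\{\varepsilon,\varepsilon^2\}.
\]
The right inequality holds for every $n\ge2$. The left one already holds for consistent least squares.
\end{theorem}

\begin{proof}
The right inequality follows from Theorem~\ref{thm:gd-upper}. If $\varepsilon\ge10^4$, Proposition~\ref{prop:large} gives $1/\gamma\ge1+10^{-4}\varepsilon$. If $\varepsilon<10^4$, use Proposition~\ref{prop:small} together with $\varepsilon_1^2\ge10^{-4}\min\{\varepsilon,\varepsilon^2\}$.
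\end{proof}

\paragraph*{Where it holds / where not}
The law concerns constant step sizes and worst-case permutations. For $n<C\max\{1,\varepsilon^{-4}\}$ we do not claim that Theorem~\ref{thm:gd-upper} is tight.

\section{Scheduling Choices, Risks, and Mitigations}
\textbf{Balanced replay.} Replaying every task equally often and at bounded intervals does not give the guarantee of a fixed cycle. By Theorem~\ref{thm:proj-lower}, logarithmically many changes of order can lower the exponent from $1$ to $O(1/n)$. \emph{Mitigation:} for regression, keep one cycle~\cite{swartworth} or sample tasks independently~\cite{schliserman}.

\textbf{Choice of checkpoint.} The slowdown is specific to the last iterate. For projections, $\max_i\dist(x_{bM},C_i)^2\le2ME_b$ and $\sum_bE_b\le\frac12$. \emph{Mitigation:} return the end of the pass with the smallest $E_b$. Its forgetting is at most $M/k$, and $E_b$ can be computed from the step lengths alone.

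\section*{Future Work}
\textbf{Constants.} For projections, the exponent lies between $1/(8n)$ and $400/n$. Its exact value is open, as is the least $n$ for which it falls below $1$.\\
\textbf{Very small steps.} We do not know whether $\gamma(n,\eta)=1$ for fixed $n$ and sufficiently small $\eta$.\\
\textbf{Random reshuffling.} Our upper bounds apply to every realization, but our lower bounds do not address uniformly random permutations.

\begin{thebibliography}{99}\small
\bibitem{alpay} F.~Alpay, B.~Kilictas, H.~Alakkad. Temporal anchoring in deepening embedding spaces: event-indexed projections, drift, convergence, and an internal computational architecture. arXiv:2508.09693, 2025.
\bibitem{attia} A.~Attia, M.~Schliserman, U.~Sherman, T.~Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. NeurIPS, 2025.
\bibitem{bauschke} H.~H.~Bauschke, J.~M.~Borwein. On projection algorithms for solving convex feasibility problems. \emph{SIAM Review} 38, 1996.
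\bibitem{cai} X.~Cai, J.~Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. Preprint, 2024.
\bibitem{evron22} I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
\bibitem{evron23} I.~Evron et al. Continual learning in linear classification on separable data. ICML, 2023.
\bibitem{evron26} I.~Evron et al. From continual learning to SGD and back: better rates for continual linear models. ALT, 2026.
\bibitem{fackler} S.~Fackler. J.-L.~Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. \emph{Ann. Inst. H. Poincar\'e C} 34, 2017.
\bibitem{gehring} F.~W.~Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. \emph{Acta Math.} 130, 1973.
\bibitem{kopecka} E.~Kopeck\'a, A.~Paszkiewicz. Strange products of projections. \emph{Israel J. Math.} 219, 2017.
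\bibitem{liu} Z.~Liu, Z.~Zhou. On the last-iterate convergence of shuffling gradient methods. ICML, 2024.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{pancharatnam} S.~Pancharatnam. Generalized theory of interference, and its applications. \emph{Proc. Indian Acad. Sci. A} 44, 1956.
\bibitem{reich} S.~Reich, R.~Zalas. Polynomial estimates for the method of cyclic projections in Hilbert spaces. \emph{Numer. Algorithms}, 2023.
\bibitem{sakai} M.~Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. \emph{Appl. Anal.} 59, 1995.
\bibitem{schliserman} M.~Schliserman, T.~Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
\bibitem{shamir} O.~Shamir, T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.
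\bibitem{swartworth} W.~Swartworth, D.~Needell, R.~Ward, M.~Kong, H.~Jeong. Nearly optimal bounds for cyclic forgetting. NeurIPS, 2023.
\bibitem{zamani} M.~Zamani, F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.
\end{thebibliography}

\end{document}
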